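\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\cT}{\mathcal T}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\eb}{\overline e}
\newcommand{\fb}{\overline f}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
\Large\bf High-dimensional independence rules that are optimal\\ in sparse and non-sparse settings alike
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study classification between two normal populations whose variables are independent and differ in mean and variance by arbitrary bounded amounts.
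The benchmark is an oracle that knows both populations and uses the best classifier, based on $n$ observations from each, that does not depend on the order or the units of the variables.
We construct one classifier that attains the error rate of the oracle with about $n^{1/2}\log^7n$ additional observations.
The bound is uniform over all configurations of the differences and does not involve the dimension $p$.
The order $n^{1/2}$ is sharp: with $o(n^{1/2})$ additional observations, every invariant classifier is no better than guessing on some problem that the oracle solves perfectly.
We also obtain a necessary and sufficient condition for the misclassification rates to tend to zero, both for growing and for fixed $n$.
Its sufficiency extends to correlated variables.
No relation between $n$ and $\log p$ is required.
\\[2mm]
{\small\noindent\textbf{Keywords:} Compound decision; Diagonal discriminant analysis; Feature selection; Heteroscedasticity; Large $p$ small $n$}
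\end{abstract}

\section{Introduction}
Anyone who classifies data with many variables and few observations receives competing advice.
One should keep all variables if the difference between the populations is spread out, select variables if it is not, and estimate variances only if the sample is large enough.
The user seldom knows which case applies.
This paper determines what that knowledge is worth.

Let $\pi_1$ and $\pi_2$ be $p$-variate normal populations in which variable $j$ has means $\mu_{1j},\mu_{2j}$ and variances $\sigma_{1(j)},\sigma_{2(j)}$.
Independent training samples of equal size are drawn from them, and a new individual $x_0$ is to be classified.
Let $e(i)$ be the probability of error when $x_0\in\pi_i$, and let $\eb=\{e(1)+e(2)\}/2$.
The \emph{effect} of variable $j$ is
$$
\theta_j=(\alpha_j,\beta_j)=\Big(\frac{\mu_{1j}-\mu_{2j}}{\{2(\sigma_{1(j)}+\sigma_{2(j)})\}^{1/2}},\ \frac{\sigma_{1(j)}-\sigma_{2(j)}}{\sigma_{1(j)}+\sigma_{2(j)}}\Big),
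\qquad\mbox{and we put}\quad \Delta=\sum_{j=1}^p|\theta_j|^2 .
$$

Rules that add up one score per variable were advocated by \cite{Dudoit} and \cite{Bickel}, and \cite{Fan} combined them with feature selection.
\cite{AY} studied quadratic rules of this kind and proposed the \emph{consistency property}, $\eb\to0$ as $p\to\infty$, as the target in non-sparse settings.
Their distance $\Delta_{i(III)}$ is of the order of $\Delta$.
With $n$ observations per population, they proved consistency of a bias-corrected diagonal quadratic rule (DQDA-bc) under conditions that include $p^2\log p=o(n\Delta^2)$.
For its feature-selected version (FS-DQDA), they assumed that the nonzero effects are bounded away from zero.
Both results need $\log p=o(n)$, and the paper closes with a list of recommendations on which rule to use when.

Optimality is known for particular families of configurations.
\cite{DJ}, \cite{Jin} and \cite{Ingster} found the boundary of consistency when a small fraction of the variables share a common mean shift.
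\cite{Hall} proved minimax properties of centroid rules, and \cite{Wang} gave phase diagrams for quadratic rules with rare and weak signals.
\cite{Efron}, \cite{GP} and \cite{Dicker} proposed empirical Bayes classifiers, which estimate the distribution of the effects.
To our knowledge, no classifier has been shown to attain the best error rate at every configuration without a restriction on $p$.

In this paper, we call a classifier \emph{invariant} if its decision is unchanged by permuting the variables and by transforming each variable as $x\mapsto a_j+b_jx$, $b_j>0$.
Let
\begin{equation}
e_n^*=\inf\{\eb:\ \mbox{invariant classifiers with $n$ observations per population}\}.
\label{1.1}
\end{equation}
The infimum is taken separately for each pair of populations.
It therefore covers DQDA-bc, FS-DQDA, any rule built on thresholded or shrunken $t$- and $F$-statistics, and any rank rule, each tuned with full knowledge of the truth.
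It also covers rules that are not additive.
Such benchmarks go back to \cite{HR}.
For discrete distributions and invariance under relabelling of the symbols, \cite{Acharya} showed that matching the analogous oracle takes a sample size between $n^{7/6}$ and $n^{3/2}$, up to logarithms.

We show that for independent variables the oracle (\ref{1.1}) is matched with $n+n^{1/2+o(1)}$ observations, whatever $p$ may be, and that it cannot be matched with $n+o(n^{1/2})$.
The reason is a dichotomy.
Either one of a few simple quadratic rules is already almost perfect, or the law of the whole data array can be described with about $n^{1/2}$ parameters, each to a precision that is polynomial in $n$.

Section 2 constructs the classifier and gives these two results.
Section 3 characterizes the consistency property and treats correlated variables and fixed $n$.
Section 4 contains concluding remarks.
All proofs are in the appendices.

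\section{Oracle property of an independence rule}
In this section, we define the classifier and compare it with (\ref{1.1}).

\subsection{Preliminary}
We use the following assumptions, where $M\ge2$ is fixed:
\begin{description}
\item[(A-i)] The populations are normal, and every $\theta_j$ lies in $\Theta=\{|\alpha|\le M,\ |\beta|\le1-1/M\}$.
\item[(A-ii)] The variables are independent within each population.
\end{description}
The bound in (A-i) holds when the mean differences are bounded and the variances are bounded away from $0$ and $\infty$, as in \cite{AY}.
Throughout, $C$ and $c$ are positive constants that depend only on $M$.
We write $\KL$ for the Kullback--Leibler divergence and $h^2(f,g)=\int(f^{1/2}-g^{1/2})^2$.

Consider one variable with effect $\theta=(\alpha,\beta)$.
After a change of origin and unit, it is $N(\alpha,1+\beta)$ in $\pi_1$ and $N(-\alpha,1-\beta)$ in $\pi_2$.
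Pool its first $l$ observations from each population, and let $\overline x$ and $t^2$ be their mean and variance, with divisor $2l$.
Let $\omega_l$ be the vector of these $2l$ observations standardized by $\overline x$ and $t$, and let $z_l=(x_0-\overline x)/t$.
An invariant classifier is a symmetric function of the $p$ pairs $(\omega_l,z_l)$.
Thus $e_l^*$ is the Bayes error rate when these pairs are observed in a uniformly random order.
It is nonincreasing in $l$.

A \emph{score} $g$ is a function of $(\omega_l,z_l)$ for some $l$, and $g_j$ is its value for variable $j$.
The independence rule with score $g$ and cutoff $d$ classifies $x_0$ into $\pi_1$ if
\begin{equation}
\sum_{j=1}^pg_j>d
\label{2.1}
\end{equation}
and into $\pi_2$ otherwise.
With $E_i$ denoting expectation when $x_0\in\pi_i$, its signal-to-noise ratio is
$$
\Xi(g)=\frac{\{\sum_j(E_1g_j-E_2g_j)\}^2}{\sum_j(E_1g_j^2+E_2g_j^2)}\qquad(0/0=0).
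$$
Note that $\Xi(g)$ depends on the populations only through the effects.

\subsection{Construction of the classifier}
Suppose that $n+4k$ observations are available from each population, where $3\le k\le n$.
Put
$$
m=n+k,\qquad r=n^{-1/4}\qquad\mbox{and}\qquad \eps=n^{1/2}(\log n)^7/k .
$$
Divide each sample into four batches of sizes $m,k,k,k$.
For each variable, compute from the first batch
$$
T=(T_1,T_2)=\Big(\frac{\overline x_1-\overline x_2}{2t},\ \frac{v_1-v_2}{2t^2}\Big)\in\cT=\{T_1^2+|T_2|\le1\},
$$
where $\overline x_i$ and $v_i$ are the mean and the variance, with divisor $m$, in $\pi_i$.
The statistic $T$ is sufficient for the law of $\omega_m$.
Let $P_\theta$ and $f_\theta$ be its law and density.
A grid of mesh $1/n$ cuts $\cT$ into $B\le Cn^2$ \emph{cells} $b$ of positive area.
Let $Q_*$ be the union of the cells with $pP_0(b)\le n^{50}$.

From the second and third batches, compute the estimates $\hat\theta'$ and $\hat\theta$, respectively, by inserting sample means and unbiased sample variances into the definition of the effect.
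Let $\hat\mu$ and $\hat\tau^2$ be the averages of the two sample means and of the two sample variances in the third batch, and let $u=(x_0-\hat\mu)/\hat\tau$.
We use two groups of scores.

\begin{description}
\item[(I) Quadratic scores.] These are $\pm u$, $\pm u^2$ and
$$
g_{Q,s}=I(T\in Q)\,I(|\hat\theta'|\ge s)\,(\hat\alpha u+\hat\beta u^2),
$$
where $I(\cdot)$ is the indicator function, $s\in\{0,r/2\}$, and $Q$ is a cell, $Q_*$ or $\cT$.

\item[(II) Predictive scores.] A density $q$ on $\cT$, together with the conditional law of $\omega_m$ given $T$, which is free of $\theta$, defines a law for $\omega_m$.
For $n\le l<m$, let $q_{l,i}(\cdot\,|\,\omega_l)$ be the conditional density under this law of observation $l+1$ from $\pi_i$, standardized in the same way as $z_l$.
The scores are
$$
\log\frac{q_{l,1}}{q_{l,2}}(z_l|\omega_l)\quad\mbox{and}\quad\frac{q_{l,1}-q_{l,2}}{q_{l,1}+q_{l,2}}(z_l|\omega_l),\qquad n\le l<m,\ q\in\cQ.
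$$
Here $\cQ$ is the finite family defined in (\ref{B.9}). It depends only on $(n,k,p)$.
\end{description}
Let $\cG$ be the set of all these scores.
Among the rules (\ref{2.1}) with $g\in\cG$ and $d\in\mathbb R$, choose one that misclassifies the fewest individuals in the fourth batch.
We call the result the \emph{adaptive independence rule} (AIR).
It is invariant and does not depend on $M$.

The dichotomy of Section 1 is expressed by the following condition, for a number $\kappa\in[1,n]$:
\begin{description}
\item[(C-i)] $\Xi(g)\le\kappa$ for every score $g$ in group (I).
\end{description}
Let $\fb=p^{-1}\sum_jf_{\theta_j}$.
Let $\mathbb P$ be the law of $p$ independent points with densities $f_{\theta_1},\dots,f_{\theta_p}$, listed in a uniformly random order.

\begin{pro}
\label{pro2.1}
We have $\log\#\cQ\le Cn^{1/2}\log^7n$.
Assume (A-i), (C-i), $\eps\le1$ and $n\ge C$. Then
$$
\KL(\mathbb P\,\|\,\fb^{\otimes p})\le C\kappa n^{1/2}\log n
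\qquad\mbox{and}\qquad
\min_{q\in\cQ}\ p\,\KL(\fb\,\|\,q)\le C\kappa n^{1/2}\log n .
$$
\end{pro}

\begin{rem}
The distance between a randomly permuted sample and an i.i.d.\ sample has been studied by \cite{Stam} and, for general mixtures, by \cite{HNW}.
Approximating a mixture by few atoms through moment matching is a standard device; see \cite{GV}.
The new features of Proposition \ref{pro2.1} are the exponent $1/2$ and the absence of $p$ from the bounds.
We pass from these bounds to prediction by the chain rule, as in \cite{YB}.
\end{rem}

\subsection{Oracle property and its sharpness}
Our main result is as follows.

\begin{thm}
\label{thm2.1}
Assume (A-i) and (A-ii).
For every $p\ge1$ and $3\le k\le n$, AIR with $n+4k$ observations per population satisfies
$$
\eb\le e_n^*+C\Big(\frac{n^{1/2}\log^7n}{k}\Big)^{1/3}.
$$
\end{thm}

For example, $k=\lceil n^{2/3}\rceil$ enlarges the sample by a vanishing fraction and gives $\eb\le e_n^*+o(1)$ uniformly in $p$ and in the populations.
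The theorem concerns the error rate itself, so it also applies when $e_n^*$ tends to a limit strictly between $0$ and $1/2$.
The next result shows that the additional observations are needed.

\begin{thm}
\label{thm2.2}
Let $0\le k=o(n^{1/2})$ as $n\to\infty$.
There are dimensions $p=p_n$ with the following property.
For every sequence of invariant classifiers that use $n+k$ observations per population, there are populations satisfying (A-i) and (A-ii) such that
$$
e_n^*\to0\qquad\mbox{and}\qquad\liminf_{n\to\infty}\eb\ge1/2 .
$$
\end{thm}

\begin{rem}
The exponent can be read off from a balance.
Effects are two-dimensional and are resolved to accuracy $n^{-1/2}$, so those smaller than $r$ occupy about $nr^2$ distinguishable positions.
On the other hand, many more than $r^{-2}$ identifiable effects larger than $r$ make the problem easy.
The sum $nr^2+r^{-2}$ is smallest at $r=n^{-1/4}$.
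\end{rem}

\section{Consistency property}
In this section, we determine when the misclassification rates can tend to zero.

\subsection{A necessary and sufficient condition}
Let $\overline P_{l,i}$ be the law of $(\omega_l,z_l)$ when $x_0\in\pi_i$ and the variable is chosen uniformly at random. Define
\begin{equation}
H_l=p\,h^2(\overline P_{l,1},\overline P_{l,2}).
\label{3.1}
\end{equation}
It is nondecreasing in $l$ and involves only one variable at a time.
By \cite{Kakutani}, the separation of two known product measures is governed by the sum of the squared Hellinger distances of their factors.
The quantity $H_l$ plays this role when the measures must be learned.
We first give the lower bound.

\begin{thm}
\label{thm3.1}
Assume (A-i) and (A-ii). For $3\le k\le n$,
$$
e_n^*\ge\tfrac14\exp(-CH_{n+3k})-C\{(1+H_{n+3k})\eps\}^{1/2}.
$$
\end{thm}

The upper bound does not need (A-ii).
Let $\lambda$ be the larger of the largest eigenvalues of the two correlation matrices.

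\begin{thm}
\label{thm3.2}
Assume (A-i). AIR with $n+4k$ observations per population satisfies
$$
\eb\le C\lambda\min\Big\{\frac1{H_n}+\eps,\ \ \frac1\Delta+\frac{p}{k\Delta^2}\Big\}+C\eps^{1/2}.
$$
\end{thm}

\begin{cor}
\label{cor3.1}
Assume (A-i) and (A-ii), and let $n\to\infty$ with $p$ arbitrary. The following are equivalent:
\begin{description}
\item[(a)] $e_{n'}^*\to0$ for some sequence $n'=\{1+o(1)\}n$;
\item[(b)] $H_{n'}\to\infty$ for some sequence $n'=\{1+o(1)\}n$;
\item[(c)] AIR with parameters $(n',\lceil n'^{\,2/3}\rceil)$ is consistent for some sequence $n'=\{1+o(1)\}n$.
\end{description}
When $\lambda$ is bounded, (b) implies (c) without (A-ii).
\end{cor}

Taking $k=n\to\infty$ in Theorem \ref{thm3.2}, AIR is consistent when $\lambda=o(\Delta)$ and $\lambda p=o(n\Delta^2)$.
For normal populations, this replaces $p^2\log p$ by $\lambda p$ in the condition of \citet[Corollary 4.3]{AY}.

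\subsection{Fixed sample size}
When $n$ is fixed, the condition has a closed form and no additional observations are needed.
For one variable, write $x_{i1},x_{i2}$ for its first two observations from $\pi_i$.
For $i'\ne i$, let $d_i(x,y)$ be the indicator that $x_{i'2}$ lies between $x$ and $y$.
Let $Z_i\in\mathbb R^3$ be the sum over all variables of
\begin{equation}
\Big(\mathrm{sign}(x_0-x_{i1}),\ \ d_i(x_{i1},x_{i'1})-d_i(x_0,x_{i'1}),\ \ d_i(x_0,x_{i2})-d_i(x_{i1},x_{i2})\Big).
\label{3.2}
\end{equation}
The last two components adapt the rank statistic of \cite{Lehmann}.

\begin{thm}
\label{thm3.3}
Assume (A-i), and let $\Delta_*=\Delta+|\sum_j\theta_j|$.
The rule that classifies $x_0$ into the $\pi_i$ with the smaller $|Z_i|$ has $\eb\le C\lambda p/\Delta_*^2$.
If (A-ii) also holds and $n\ge2$ is fixed, then, as $p\to\infty$,
$$
e_n^*\to0\quad\mbox{if and only if}\quad\Delta_*/p^{1/2}\to\infty .
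$$
\end{thm}

\section{Concluding remarks}
For independent normal variables, there is no need to decide in advance whether the problem is sparse, or whether means or variances carry the difference.
Complete knowledge of the configuration is worth $n^{1/2}$ observations in the worst case, up to logarithmic factors.
Unknown variances do not force the condition $\log p=o(n)$ either.

Three limitations remain.
Exact optimality is proved only under (A-ii) and for equal sample sizes.
Theorems \ref{thm2.1} and \ref{thm2.2} differ by a power of $\log n$.
Finally, although each score is evaluated one variable at a time, the number of scores in group (II) is superpolynomial in $n$.
AIR therefore establishes what is attainable, and a fast algorithm with the same guarantee is still to be found.

\appendix
\section*{Appendix A}
\setcounter{equation}{0}
\def\theequation{A.\arabic{equation}}
This appendix proves the theorems.
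The lemmas, Proposition \ref{pro2.1} and Corollary \ref{cor3.1} are proved in Appendix B.
In Theorems \ref{thm2.1}, \ref{thm3.1} and \ref{thm3.2} we may assume that $\eps\le1$ and that $n$ is large, since otherwise the claims hold after enlarging $C$.

\begin{proof}[Proof of Theorem \ref{thm2.1}]
Let $\eb(g,d)$ be the error rate of (\ref{2.1}).
Given the first three batches, each $\sum_jg_j$ is a fixed function of $x_0$.
By the Dvoretzky--Kiefer--Wolfowitz inequality, its empirical distribution function over $k$ individuals from $\pi_i$ deviates from the true one by more than $x$ with probability at most $2e^{-2kx^2}$.
Since $\log\#\cG\le Ck\eps$, a union bound shows that AIR satisfies
\begin{equation}
\eb\le\min_{g\in\cG}\inf_d\eb(g,d)+C\eps^{1/2}.
\label{A.1}
\end{equation}
This does not use (A-ii).
If $\sum_j(E_1g_j-E_2g_j)>0$, then Lemma \ref{lemB.2} and Chebyshev's inequality, with $d$ halfway between the two means, give
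\begin{equation}
\inf_d\eb(g,d)\le2\lambda/\Xi(g).
\label{A.2}
\end{equation}
The scores $g_{Q,s}$ have nonnegative mean differences by (\ref{B.6}), and the other scores in group (I) come with both signs.
Take $\kappa=\eps^{-1/3}$.
If (C-i) fails, (\ref{A.1}) and (\ref{A.2}) with $\lambda=1$ prove the theorem.

Suppose that (C-i) holds.
Every marginal of $\mathbb P$ is $\fb$, so Proposition \ref{pro2.1} gives $q\in\cQ$ with
$$
\KL(\mathbb P\|q^{\otimes p})=\KL(\mathbb P\|\fb^{\otimes p})+p\,\KL(\fb\|q)\le C\kappa k\eps .
$$
Let $\Omega_l$ be the array of the $p$ vectors $\omega_l$, in a uniformly random order that is the same for all $l$.
By sufficiency, the last bound also holds for the corresponding laws of $\Omega_m$.
Since $\Omega_l$ is a function of $\Omega_{l+1}$, the chain rule gives $l\in\{n,\dots,m-1\}$ for which the expected divergence between the two conditional laws of $\Omega_{l+1}$ given $\Omega_l$ is at most $C\kappa\eps$.

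Let $R_i$ be the joint law of $\Omega_l$ and the $p$ values $z_l$ when $x_0\in\pi_i$.
Let $\tilde R_i$ have the same marginal for $\Omega_l$, with the values $z_l$ conditionally independent and of densities $q_{l,i}$.
Observation $l+1$ from $\pi_i$ can serve as $x_0$.
Hence data processing and Pinsker's inequality give
\begin{equation}
\|R_i-\tilde R_i\|_{TV}\le C(\kappa\eps)^{1/2},\qquad i=1,2.
\label{A.3}
\end{equation}
The rule (\ref{2.1}) with $g=\log(q_{l,1}/q_{l,2})$ and $d=0$ is the Bayes rule for $(\tilde R_1,\tilde R_2)$, while the Bayes error rate for $(R_1,R_2)$ is $e_l^*\le e_n^*$.
Therefore $\eb(g,0)\le e_n^*+C\eps^{1/3}$, and (\ref{A.1}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2.2}]
Choose $\rho\to\infty$ with $\rho(k+1)=o(n^{1/2})$, and put $\delta^2=\rho n^{-1/2}$ and $\eta=\rho^{-3/2}$.
Let $\vartheta_1,\dots,\vartheta_K$ be a grid of mesh $n^{-1/2}$ in $[\delta,2\delta]^2$, so that $K\delta^2\asymp\rho^2$.
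With $\Gamma_l$ as in Lemma \ref{lemB.1}(iv), put $\nu_a=\Gamma_n(\vartheta_a,\vartheta_a)^{1/2}$.
Since $k\delta^2\to0$ and $\delta^2\ge1/n$, that lemma gives, for $l=n+k$,
$$
\frac{\Gamma_l(\vartheta_a,\vartheta_{a'})+\delta^{-2}|(\Gamma_{l+1}-\Gamma_l)(\vartheta_a,\vartheta_{a'})|}{\nu_a\nu_{a'}}\le Ce^{-n|\vartheta_a-\vartheta_{a'}|^2/4}.
$$
The right-hand side has bounded row sums. Hence
\begin{equation}
\Big\|\Big(\frac{\Gamma_l(\vartheta_a,\vartheta_{a'})}{\nu_a\nu_{a'}}\Big)\Big\|\le C
\quad\mbox{and}\quad
\Big\|\Big(\frac{(\Gamma_{l+1}-\Gamma_l)(\vartheta_a,\vartheta_{a'})}{\nu_a\nu_{a'}}\Big)\Big\|\le C\delta^2
\label{A.4}
\end{equation}
in operator norm.

Let $\xi_1,\dots,\xi_K$ be independent Bernoulli variables with mean $\eta$.
Given $\xi$, draw the effects independently, equal to $\vartheta_a$ with probability $\xi_a/(\nu_ap^{1/2})$ and to $0$ otherwise.
For a sample size $l$, let $L_a$ be the likelihood ratio of $\vartheta_a$ against $0$ for $\omega_l$.
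Let $L_{a,i}$ be that for $(\omega_l,z_l)$ when $x_0\in\pi_i$.
They are bounded, being conditional expectations of the likelihood ratio for $\omega_{l+1}$.
Given $(\xi,i)$, the $p$ pairs $(\omega_l,z_l)$ are i.i.d.\ with density $1+p^{-1/2}G_{\xi,i}$ relative to their law under $\theta=0$, where
$$
G_{\xi,i}=\sum_a\xi_a(L_{a,i}-1)/\nu_a .
$$
Let $p\to\infty$ with $n$ fixed.
By the central limit theorem for the log-likelihood ratios, this experiment converges to the Gaussian shift experiment with means $G_{\xi,i}$ in $L^2$.
The parameter $(\xi,i)$ takes finitely many values, so Bayes error rates converge as well.
We now study the limit.

First, let $l=n$ and let $\xi$ be known.
The Bayes error rate is $\Phi(-\|G_{\xi,1}-G_{\xi,2}\|/2)$, where $\Phi$ is the standard normal distribution function.
Writing $E_0$ for expectation under $\theta=0$, Lemma \ref{lemB.1}(i) gives
$$
E_0\{(L_{a,1}-L_{a,2})z_n|\omega_n\}=L_aE_{\vartheta_a}(2\alpha/t\,|\,\omega_n)\ge c\delta L_a .
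$$
Under $\theta=0$, $z_n$ is independent of $\omega_n$ and has a bounded second moment.
By the conditional Cauchy--Schwarz inequality and $L_a\ge0$,
$$
\|G_{\xi,1}-G_{\xi,2}\|^2\ge c\delta^2\Big\|\sum_a\xi_aL_a/\nu_a\Big\|^2\ge c\delta^2\sum_a\xi_a .
$$
This tends to infinity in probability as $n\to\infty$, because $K\eta\delta^2\asymp\rho^{1/2}$.

Next, let $l=n+k$ and let $\xi$ be unknown.
The function $L_{a,i}-L_a$ is a conditional expectation of the increment of the likelihood ratio from $\omega_l$ to $\omega_{l+1}$.
These increments have Gram matrix $\Gamma_{l+1}-\Gamma_l$, by the martingale property.
By (\ref{A.4}), the linear map from $\mathbb R^{3K}$ to $L^2$ that sends the coordinate vectors to
$$
(L_a-1)/\nu_a,\qquad(L_{a,1}-L_a)/(\delta\nu_a),\qquad(L_{a,2}-L_a)/(\delta\nu_a)
$$
has norm at most a constant $C_1$.
So the limit experiment can be simulated, by a linear map and added Gaussian noise, from $K$ independent vectors with laws $N_3(\xi_aw_i,I_3)$, where $w_1=C_1(1,\delta,0)$ and $w_2=C_1(1,0,\delta)$.
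After averaging over $\xi$, these vectors are i.i.d.\ with density $(1-\eta)\phi_0+\eta\phi_{w_i}$, where $\phi_w$ is the density of $N_3(w,I_3)$.
The squared Hellinger distance between the joint laws for $i=1$ and $i=2$ is at most
$$
\frac{K\eta^2}{1-\eta}\int\frac{(\phi_{w_1}-\phi_{w_2})^2}{\phi_0}\le CK\eta^2\delta^2\le C/\rho\to0 .
$$

Thus, if $p_n$ is large enough, the prior mean of $e_n^*$ tends to $0$, since the Bayes rule for known $\xi$ is invariant.
The prior mean of $\eb$ is at least $1/2-o(1)$ for every invariant classifier with $n+k$ observations.
By Markov's inequality, $e_n^*=o(1)$ on a set of configurations of prior probability $1-o(1)$, and this set contains one with $\eb\ge1/2-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3.1}]
Each score in group (I) is a function of $(\omega_{n+3k},z_{n+3k})$.
Hence $\Xi(g)\le2H_{n+3k}$ by the Cauchy--Schwarz inequality.
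Put $\kappa=1+2H_{n+3k}$.
If $\kappa>n$, then $\kappa\eps>1$ and there is nothing to prove.
Otherwise (C-i) holds.
By the first bound of Proposition \ref{pro2.1}, we obtain (\ref{A.3}) with $q=\fb$ for some $l\in\{n,\dots,m-1\}$.

Let $h_j^2$ be the squared Hellinger distance between the two predictive densities $\fb_{l,1}$ and $\fb_{l,2}$ at position $j$ of $\Omega_l$.
Then $E\sum_jh_j^2=H_l\le H_{n+3k}$.
The two densities are mixtures, with a common mixing law, of affine images of the pairs $N(\pm\alpha,1\pm\beta)$.
The Hellinger affinity is jointly concave, so $1-h_j^2/2\ge c$.
Jensen's inequality shows that the affinity of $\tilde R_1$ and $\tilde R_2$ is
$$
E\prod_j(1-h_j^2/2)\ge\exp(-CH_{n+3k}).
$$
A Bayes error rate is at least a quarter of the squared affinity.
The result follows from (\ref{A.3}) and $e_n^*\ge e_l^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3.2}]
By (\ref{B.6}), $\Xi(g_{\cT,0})\ge c\Delta^2/(\Delta+p/k)$.
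With (\ref{A.1}) and (\ref{A.2}), this gives the second term of the minimum.

For the first term, take $\kappa=1/\eps\le n$.
If (C-i) fails, we again use (\ref{A.1}) and (\ref{A.2}).
Otherwise some $q\in\cQ$ has $p\,\KL(\fb\|q)\le Ck$.
For a function $\psi(z,\omega_l)$, write $[\psi]=pE\int\psi\,dz$, where $\omega_l$ belongs to a uniformly chosen variable.
The chain rule for one variable gives $l\in\{n,\dots,m-1\}$ such that
$$
[(\fb_{l,i}^{1/2}-q_{l,i}^{1/2})^2]\le C,\qquad i=1,2.
$$
Let $g=(q_{l,1}-q_{l,2})/(q_{l,1}+q_{l,2})$ and
$$
D=[g(q_{l,1}-q_{l,2})]=[g^2(q_{l,1}+q_{l,2})]\ge[(q_{l,1}^{1/2}-q_{l,2}^{1/2})^2]\ge H_l/3-C .
$$
Since $|g|\le1$, we have $[g^2\fb_{l,i}]\le2D+C$.
The Cauchy--Schwarz inequality then gives $|[g(\fb_{l,i}-q_{l,i})]|\le C(D+1)^{1/2}$.
If $H_n$ exceeds a large constant, it follows that the mean difference of $g$ is positive and that $\Xi(g)\ge cD\ge cH_n$.
Then (\ref{A.1}) and (\ref{A.2}) apply.
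For smaller $H_n$ the bound is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3.3}]
If $x_0\in\pi_i$, then $EZ_i=0$, because (\ref{3.2}) changes sign when $x_0$ and $x_{i1}$ are exchanged.
Let $x_0\in\pi_{i'}$, and let $F$ and $G$ be the distribution functions of one variable in $\pi_i$ and $\pi_{i'}$.
The mean of (\ref{3.2}) is
$$
\Big(2\int(F-G)\,dG,\ \ \int(F-G)(1-2G)\,dG,\ \ \int(G-F)(1-2F)\,dG\Big).
$$
We have $F(x)-G(x)=(-1)^i\Phi'(x)(2\alpha+\beta x)+O(|\theta|^2)$ uniformly in $x$.
So the first two components are $c_1\alpha+O(|\theta|^2)$ and $c_2\beta+O(|\theta|^2)$, where $c_1,c_2\ne0$ depend only on $i$.
The last two components add up to $2\int(F-G)^2dG$.
This is at least $c|\theta|^2$, by the same expansion near $0$ and by compactness elsewhere.
Thus $|EZ_i|\ge c\Delta$ and $|EZ_i|\ge c|\sum_j\theta_j|-C\Delta$, and so $|EZ_i|\ge c\Delta_*$.
Each component of $Z_1$ and $Z_2$ has variance at most $\lambda p$ by Lemma \ref{lemB.2}.
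Chebyshev's inequality gives the first claim, and hence the sufficiency in the second.

For necessity, suppose that $\Delta_*=O(p^{1/2})$ along a subsequence.
Define $f_\theta$, $\fb$ and $\mathbb P$ with $m=n+1$, which is now fixed.
By Lemma \ref{lemB.1}(i), $f_\theta/f_0$ is bounded above and below and has bounded first and second derivatives in $\theta$.
Therefore $\sup|\fb/f_0-1|=O(\Delta_*/p)$, so $p\,\KL(f_0\|\fb)=O(1)$ and $f_0^{\otimes p}$ is contiguous to $\fb^{\otimes p}$.
Lemma \ref{lemB.4} gives $\KL(\mathbb P\|\fb^{\otimes p})=O(\Delta p^{-1}\log p)=o(1)$.
Both $e(1)$ and $e(2)$ are expectations of functions of $\Omega_{n+1}$ with values in $[0,1]$.
If they tended to $0$, they would also do so when all effects vanish.
This is impossible, since then $e(1)+e(2)=1$.
\end{proof}

\section*{Appendix B}
\setcounter{equation}{0}
\setcounter{lem}{0}
\def\theequation{B.\arabic{equation}}
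\def\thesection{B}
Write $L_\theta=f_\theta/f_0$.
For a cell $b$, let $f_b=f_0I(T\in b)/P_0(b)$.
We use $\gamma$ for a multi-index.

\begin{lem}
\label{lemB.1}
\begin{description}
\item[(i)] For $m\ge3$, $\theta\in\Theta$ and $|\gamma|\le3$, we have $|\partial_\theta^\gamma L_\theta|\le Cm^{|\gamma|}L_\theta$, $|\nabla_TL_\theta|\le CmL_\theta$ and $E_\theta(1/t\,|\,T)\ge c$.
In particular, if $m\le2n$, then $cP_\theta(b)f_b\le f_\theta\le CP_\theta(b)f_b$ on each cell $b$.
\item[(ii)] For $n\le m\le2n$ and large $n$, $\int\sup_{|\theta|\le r}f_\theta\le Cn^{1/2}$.
\item[(iii)] For $n\le m\le2n$, large $n$ and $|\theta|\le r$, $\int_{|T|>6r}L_\theta^2f_0\le\exp(-n^{1/2})$.
\item[(iv)] Let $\Gamma_m(\theta,\theta')=\int L_\theta L_{\theta'}f_0$. Uniformly for $\theta,\theta'$ in a fixed neighbourhood of $0$,
$$
\Gamma_m(\theta,\theta')=w(\theta,\theta')e^{m\Psi(\theta,\theta')}\{1+O(1/m)\},
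$$
where $c\le w\le C$, $|\Psi(\theta,\theta')|\le C|\theta||\theta'|$ and $\Psi(\theta,\theta)+\Psi(\theta',\theta')-2\Psi(\theta,\theta')\ge|\theta-\theta'|^2/2$.
\end{description}
\end{lem}

\begin{proof}
The variables $\overline x_1-\overline x_2\sim N(2\alpha,2/m)$, $mv_1\sim(1+\beta)\chi^2_{m-1}$ and $mv_2\sim(1-\beta)\chi^2_{m-1}$ are independent.
They are also independent of the directions of the residuals, which are uniform.
This shows that $T$ is sufficient.
Substitute $\overline x_1-\overline x_2=2tT_1$ and $v_1,v_2=t^2(1-T_1^2\pm T_2)$.
Up to a factor depending only on $m$, the density of $(T,t)$ is
\begin{equation}
\frac{\{(1-T_1^2)^2-T_2^2\}^{(m-3)/2}}{(1-\beta^2)^{(m-1)/2}}\,t^{2m-2}e^{-m(At^2-2\alpha T_1t+\alpha^2)},
\qquad A=\frac{1-\beta T_2-\beta^2T_1^2}{1-\beta^2}.
\label{B.1}
\end{equation}

(i) The number $A$ is a convex combination of $1$ and $1/(1\pm\beta)$, so $1/2\le A\le M$.
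Given $T$, the log-density of $t$ has second derivative at most $-m$ and a bounded mode $t_*$. Hence
\begin{equation}
P_\theta(|t-t_*|>x\,|\,T)\le Ce^{-cmx^2},
\label{B.2}
\end{equation}
and the conditional moments of $t$ are bounded.
Differentiating (\ref{B.1}) under the integral over $t$ gives the derivative bounds, and Jensen's inequality gives the bound for $1/t$.
Cells are convex, so $L_\theta$ varies by a bounded factor on each.

(ii) On a square of side $s$, any smooth $\psi$ satisfies $\sup|\psi|\le\sum_{\gamma\in\{0,1\}^2}s^{|\gamma|-2}\int|\partial^\gamma\psi|$.
We have $\int|\partial_\theta^\gamma f_\theta|\,dT\le Cm^{|\gamma|/2}$ for these $\gamma$, because the same holds for the joint density of the $2m$ normal observations.
So the integral of $\sup_\theta f_\theta$, with $\theta$ ranging over a square of side $m^{-1/2}$, is bounded.
The disc $|\theta|\le r$ is covered by $Cmr^2$ such squares.

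(iii) By Jensen's inequality, $E_0L_\theta^4$ is at most the fourth moment of the likelihood ratio of the $2m$ observations.
The latter is $\exp[m\{12\alpha^2+6\beta^2+O(|\theta|^3)\}]\le e^{13mr^2}$.
Since $(1-T_1^2)^2-T_2^2\le1-|T|^2$, (\ref{B.1}) gives $P_0(|T|>6r)\le Cme^{-18(m-3)r^2}$.
Apply the Cauchy--Schwarz inequality.

(iv) By (\ref{B.1}), $\Gamma_m$ is the ratio of a Laplace integral over $(T,t,t')$ to the same integral at $\theta=\theta'=0$. Its phase is
$$
\tfrac12\log\{(1-T_1^2)^2-T_2^2\}+\psi(\theta,T,t)+\psi(\theta',T,t'),
$$
where $\psi=2\log t-At^2+2\alpha T_1t-\alpha^2-\frac12\log(1-\beta^2)$.
At $\theta=\theta'=0$ the phase has a unique maximum, at $(0,1,1)$, which is nondegenerate.
It tends to $-\infty$ at the boundary and at infinity, uniformly for small $\theta,\theta'$.
So the unique nondegenerate maximum persists, and Laplace's method gives the expansion with a smooth symmetric $\Psi$.
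As $\Gamma_m(\theta,0)=1$, we have $\Psi(\theta,0)=0$.
Maximizing the quadratic part of the phase gives $\Psi=2\alpha\alpha'+\beta\beta'+O(|\theta|^3+|\theta'|^3)$.
Thus the matrix $\partial_\theta\partial_{\theta'}\Psi$ is close to $\mathrm{diag}(2,1)$ near $0$.
Integrating it along segments gives both inequalities.
\end{proof}

\begin{lem}
\label{lemB.2}
Under (A-i), let $g_j$ be a square-integrable function of the observations on variable $j$.
Then $\Var(\sum_jg_j)\le\lambda\sum_j\Var(g_j)$.
\end{lem}

\begin{proof}
Expand $g_j$ in orthonormal Hermite polynomials of its standardized arguments, with coefficients $c_{j\gamma}$.
The variance of the sum is $\sum_{\gamma\ne0}c_\gamma^TR_\gamma c_\gamma$, where $c_\gamma=(c_{j\gamma})_j$ and $R_\gamma$ is an entrywise product of $|\gamma|$ of the population correlation matrices.
Entrywise multiplication by a correlation matrix does not increase the largest eigenvalue, by the Schur product theorem.
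Hence $\|R_\gamma\|\le\lambda$.
\end{proof}

Call variable $j$ \emph{tiny} if $|\theta_j|\le n^{-10}$, \emph{moderate} if $n^{-10}<|\theta_j|\le r$, and \emph{strong} otherwise.
Let $p'$ be the number of variables that are not tiny.
Write $f_j=f_{\theta_j}$ and $P_j=P_{\theta_j}$, and split $F=\sum_jf_j=F_{\rm t}+F_{\rm m}+F_{\rm s}$ according to the three types.
Put $N=F_{\rm m}+F_{\rm s}$.
We write $F(Q)=\int_QF$, and similarly for the other sums.
By Lemma \ref{lemB.1}(i), $f_0/2\le f_j\le2f_0$ for a tiny variable when $n$ is large.

\begin{lem}
\label{lemB.3}
Under the assumptions of Proposition \ref{pro2.1},
\begin{gather}
\Delta\le Cnp^{1/2},\quad p'\le Cn^{21}p^{1/2},\quad\Big|\sum_{j\ {\rm tiny}}\theta_j\Big|\le Cn^{11}p^{1/2},\quad N(b)\le Cn^{21}F(b)^{1/2},
\label{B.3}\\
F(b)\le3n^{50}\ \mbox{ for }b\subset Q_*,\qquad \tfrac14\le\frac{F(b)}{pP_0(b)}\le4\ \mbox{ for }b\not\subset Q_*,
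\label{B.4}\\
\int F_{\rm s}^2/F\le C\kappa n^{1/2},\qquad\sum_j\int f_j^2/F\le C\kappa n^{1/2}.
\label{B.5}
\end{gather}
In particular, if $p>n^{50}$, then $p'\le p/2$ and $F_{\rm t}\ge pf_0/4$.
\end{lem}

\begin{proof}
Given the third batch, the difference between the means of $(u,u^2)$ under $\pi_1$ and $\pi_2$ is $2(\alpha/\hat\tau,\ (\beta-2\alpha\hat\mu)/\hat\tau^2)$.
The sample means are independent of the sample variances, and $E\hat\mu=0$.
So the mean difference of $\hat\alpha u+\hat\beta u^2$ is $2\alpha^2E\hat\tau^{-2}+2\beta E(\hat\beta\hat\tau^{-2})$.
Here $E\hat\tau^{-2}\ge1$.
Writing the sample variances as $(1\pm\beta)\chi^2_{k-1}/(k-1)$ shows that $E(\hat\beta\hat\tau^{-2})$ is odd in $\beta$, and that its derivative tends to $1$ uniformly on $\Theta$ as $k\to\infty$.
The mean difference is therefore at least $|\theta|^2$.
The second moment is at most $C(|\theta|^2+1/k)$.
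Let $a_j=P_j(Q)P(|\hat\theta_j'|\ge s)$ and $Y=\sum_ja_j|\theta_j|^2$.
The batches are independent, so for $g=g_{Q,s}$,
\begin{equation}
\sum_j(E_1g_j-E_2g_j)\ge Y,\qquad\sum_jE_ig_j^2\le C\Big(Y+\sum_ja_j/k\Big).
\label{B.6}
\end{equation}
This much does not use (C-i). Under (C-i), it follows that
\begin{equation}
Y\le C\kappa+C\Big(\kappa\sum_ja_j/k\Big)^{1/2}.
\label{B.7}
\end{equation}

Take $s=0$.
The choice $Q=\cT$ gives the bounds on $\Delta$ and on $p'\le n^{20}\Delta$.
The choice $Q=b$ gives $N(b)\le Cn^{21}\{1+F(b)^{1/2}\}$, and the $1$ can be dropped because $N(b)\le F(b)$.
The mean difference of $(u,u^2)$ is $(c_1\alpha,c_2\beta)+O(|\theta|^2)$, where $c_1,c_2\ge2$ depend only on $k$.
So (C-i) gives $|\sum_j\theta_j|\le C(\kappa p)^{1/2}+C\Delta$.
The variables that are not tiny contribute at most $n^{10}\Delta$ to this sum.
This proves (\ref{B.3}) and the last assertion of the lemma.
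Then (\ref{B.4}) follows from $F(b)\le2pP_0(b)+Cn^{21}F(b)^{1/2}$, on noting that a cell outside $Q_*$ exists only if $p>n^{50}$.

Take $s=r/2$.
Since $kr^2\ge\log^7n$, we have $P(|\hat\theta'-\theta|\ge r/4)\le Ce^{-ckr^2}\le n^{-200}$.
Hence $Y\ge r^2F_{\rm s}(Q)/2$ and $\sum_ja_j\le16Y/r^2+n^{-200}F(Q)$.
Substituting in (\ref{B.7}) and using $kr^2\ge1$ yields
$$
F_{\rm s}(Q)\le C\kappa n^{1/2}+n^{-50}F(Q)^{1/2}.
$$
By Lemma \ref{lemB.1}(i) and (\ref{B.4}),
$$
\int\frac{F_{\rm s}^2}{F}\le F_{\rm s}(Q_*)+C\sum_{b\not\subset Q_*}\frac{F_{\rm s}(b)^2}{F(b)}\le C\kappa n^{1/2}.
$$
Finally, $\sum_jf_j^2/F\le\sup_{|\theta|\le r}f_\theta+F_{\rm s}^2/F$, and Lemma \ref{lemB.1}(ii) applies.
\end{proof}

\begin{lem}
\label{lemB.4}
Let $\zeta_j=f_j/\fb-1$. For any effects,
\begin{equation}
\KL(\mathbb P\|\fb^{\otimes p})\le\frac Cp\sum_j\int\fb\,\zeta_j^2\log\frac{ep}{\max(1,\zeta_j)}.
\label{B.8}
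\end{equation}
\end{lem}

\begin{proof}
We may assume $p\ge2$.
In the chain rule, condition each point on the labels of the preceding points as well.
By convexity, the divergence is at most $\sum_{l=1}^pE\,\KL(\fb_{S_l}\|\fb)$, where $\fb_{S_l}$ is the average of the $f_j$ over a uniformly random set $S_l$ of $l$ labels.
We have $E(\fb_{S_l}\,|\,j\in S_l)=\fb(1+a_l\zeta_j)$ with $a_l=(p-l)/\{l(p-1)\}\le1/l$.
By Jensen's inequality and $\sum_j\zeta_j=0$,
$$
E\,\KL(\fb_{S_l}\|\fb)=\frac1p\sum_j\int f_jE\Big(\log\frac{\fb_{S_l}}{\fb}\,\Big|\,j\in S_l\Big)
\le\frac1p\sum_j\int\fb\{(1+\zeta_j)\log(1+a_l\zeta_j)-a_l\zeta_j\}.
$$
The expression in braces is at most $\zeta_j^2/l$.
For $\zeta_j\ge0$ it is also at most $\zeta_j\log(1+\zeta_j/l)$.
Use the second bound for $l\le\zeta_j$ and the first for the other $l$, and sum over $l$, noting that $\zeta_j\le p$.
\end{proof}

\begin{lem}
\label{lemB.5}
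Let $n\le m\le2n$ with $n$ large, and let $G$ be a finitely supported positive measure on $\{|\theta|\le r\}$.
There is a positive measure $\tilde G$ on the same set, with the same mass and at most $n^{1/2}\log^6n$ atoms, such that
$$
\int L_\theta(T)\,d\tilde G=\{1+O(n^{-31})\}\int L_\theta(T)\,dG\qquad\mbox{uniformly for }|T|\le6r .
$$
\end{lem}

\begin{proof}
Put
$$
a=m^{1/2}\Big(2\alpha,\ \frac{\beta}{1-\beta^2},\ \frac{\beta^2}{1-\beta^2}\Big),\qquad
y=m^{1/2}\big(tT_1,\ t^2T_2,\ 1-t^2(1-T_1^2)\big).
$$
By (\ref{B.1}), $L_\theta(T)=E_0\{w(\theta)e^{a\cdot y}\,|\,T\}$ for a positive function $w$.
When $|\theta|\le r$ and $|T|\le6r$, both $A-1$ and $\alpha T_1$ are $O(n^{-1/2})$, and hence so is $t_*-1$.
By (\ref{B.2}), the range $|t-1|>n^{-1/2}\log n$ contributes a fraction at most $Ce^{-c\log^2n}$ of $L_\theta(T)$.
Outside that range, both $a$ and $y$ lie in a box
$$
\mathcal B=[-Cn^{1/4},Cn^{1/4}]^2\times[-C\log n,C\log n].
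$$
It is thus enough to approximate $\psi(y)=\int we^{a\cdot y}dG$ by $\tilde\psi(y)=\int we^{a\cdot y}d\tilde G$ on $\mathcal B$ with relative error $O(n^{-31})$.
Both logarithms are $Cn^{1/4}$-Lipschitz.
So we need only consider $y$ in a grid $\mathcal Y\subset\mathcal B$ of mesh $n^{-32}$, which has at most $n^{97}$ points.

Tile $\mathbb R^3$ by unit cubes.
For a cube $U$ with centre $c_U$, let $\psi_U$ be the part of $\psi$ that comes from $a\in U$.
Call $(U,y)$, $y\in\mathcal Y$, \emph{active} if $\psi_U(y)\ge n^{-140}\psi(y)$.
For two active pairs,
$$
\psi_U(y)\psi_{U'}(y')\ge n^{-280}\psi_U(y')\psi_{U'}(y).
$$
Since $\psi_U(y)/\psi_U(y')\le\exp\{c_U\cdot(y-y')+|y-y'|\}$, this implies
$$
(c_U-c_{U'})\cdot(y-y')\ge-2|y-y'|-280\log n .
$$
The active pairs are therefore nearly monotone, and we count them through the sum $c_U+y$, following the idea of \cite{Minty}.
If $c_U+y$ and $c_{U'}+y'$ lie in the same unit cube, the last inequality gives $|y-y'|^2\le4|y-y'|+280\log n$.
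The sums occupy at most $Cn^{1/2}\log n$ unit cubes.
Hence there are at most $Cn^{1/2}\log^{5/2}n$ pairs of cubes $(U,V)$ such that $(U,y)$ is active for some $y\in V$.

Consider the following linear functionals of $G$:
the total mass;
the moments $\int_{a\in U}we^{a\cdot c_V}(a-c_U)^\gamma dG$ for those pairs $(U,V)$ and $|\gamma|\le\lceil\log n\rceil$;
and the sum of $\psi_U(y)/\psi(y)$ over all inactive $(U,y)$, with the denominators held fixed.
There are at most $Cn^{1/2}\log^{11/2}n$ functionals.
By Carath\'eodory's theorem for cones, some positive $\tilde G$ with at most that many atoms, all in the support of $G$, gives them the same values.

The last functional is at most $n^{97}\cdot n\cdot n^{-140}$.
So at each $y\in\mathcal Y$, the inactive cubes contribute at most $n^{-42}\psi(y)$ to either $\psi(y)$ or $\tilde\psi(y)$.
For an active $(U,y)$ with $y\in V$, write
$$
e^{a\cdot y}=e^{a\cdot c_V}e^{c_U\cdot(y-c_V)}e^{(a-c_U)\cdot(y-c_V)}.
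$$
The last exponent is at most $1$ in absolute value.
The Taylor polynomial of degree $\lceil\log n\rceil$ of that exponential has relative error at most $n^{-40}$ for large $n$.
Matching of the moments gives $\tilde\psi_U(y)=\{1+O(n^{-40})\}\psi_U(y)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro2.1}]
Let $f_*=f_0+B^{-1}\sum_bf_b$.
We define $\cQ$ as the set of densities $\Lambda/\int\Lambda$, where
\begin{equation}
\Lambda=f_*+f_0\Big(\sum_{|\gamma|\le2}\frac{c_\gamma}{\gamma!}\,\partial^\gamma_\theta L_\theta\big|_{\theta=0}\Big)_++I(|T|\le6r)\sum_{a=1}^Kw_af_{\vartheta_a}.
\label{B.9}
\end{equation}
Here $c_0-p$ and the other $c_\gamma$ are integer multiples of $n^{-40}p^{1/2}$ of absolute value at most $n^{22}p^{1/2}$, and $0\le K\le n^{1/2}\log^6n$.
Each $\vartheta_a$ lies in $n^{-40}\mathbb Z^2$ with $|\vartheta_a|\le r$.
Each $w_a/p^{1/2}$ is an integer power of $1+n^{-40}$ in $[e^{-n},n^{22}]$.
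Every parameter takes a number of values that is polynomial in $n$, so $\log\#\cQ\le Cn^{1/2}\log^7n$.

\emph{The first divergence.}
If $p\le n^{50}$, the right-hand side of (\ref{B.8}) is at most $C\log n\sum_j\int f_j^2/F$, and (\ref{B.5}) applies.
Let $p>n^{50}$.
The part of (\ref{B.8}) where $\zeta_j\le7$ is at most
$$
\frac{C\log p}{p}\sum_jh^2(f_j,\fb)\le\frac{C\log p}{p}\sum_jh^2(f_j,f_0)\le\frac{Cn\Delta\log p}{p}\le C .
$$
Since $\fb\ge f_0/4$, this part includes all the tiny variables.
Put $s_{jb}=P_j(b)/F(b)$.
By Lemma \ref{lemB.1}(i), the rest of (\ref{B.8}) is at most
$$
C\sum_b\ \sum_{j\ {\rm not\ tiny}}P_j(b)\,s_{jb}\log(C/s_{jb}).
$$
The terms with $s_{jb}\ge n^{-100}$ add up to at most $C\log n\sum_j\int f_j^2/F$.
For the others, $s_{jb}\log(C/s_{jb})\le Cs_{jb}^{3/4}\le Cn^{-25}F(b)^{-1/2}$.
By (\ref{B.3}), they add up to at most $Cn^{-25}\sum_bN(b)F(b)^{-1/2}\le C$.
With (\ref{B.5}), this proves the first bound.

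\emph{The second divergence.}
Write $\|\psi\|_*^2=\int\psi^2/(F+f_*)$.
Whether or not $p\le n^{50}$, we have $F+f_*\ge n^{-50}pf_0$. Hence
\begin{equation}
\|\psi\|_*^2\le n^{50}\int\psi^2/(pf_0).
\label{B.10}
\end{equation}
We choose the second and third terms of (\ref{B.9}), denoted by $\tilde F_{\rm t}$ and $\tilde F_{\rm m}$, so that they approximate $F_{\rm t}$ and $F_{\rm m}$.

Let $c_\gamma$ be the admissible value nearest to $\sum_{j\ {\rm tiny}}\theta_j^\gamma$.
These sums are within the allowed ranges by (\ref{B.3}).
Taylor's formula and Lemma \ref{lemB.1}(i) give
\begin{equation}
|\tilde F_{\rm t}-F_{\rm t}|\le Cn^{-38}p^{1/2}f_0+Cn^3f_0\sum_{j\ {\rm tiny}}|\theta_j|^3 .
\label{B.11}
\end{equation}
The first term has bounded norm by (\ref{B.10}).
The second term is at most $Cn^{-27}F_{\rm t}$, so it has bounded norm if $p\le n^{50}$.
It is also at most $Cn^{-6}p^{1/2}f_0$, so it has bounded norm if $p>n^{50}$, when $F\ge pf_0/4$.

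Apply Lemma \ref{lemB.5} to the counting measure of the moderate effects.
The resulting weights are at most $p'\le n^{22}p^{1/2}$.
Round the atoms and weights to admissible values, and discard the weights below $e^{-n}p^{1/2}$.
Since $L_\theta\le e^{Cnr}$ for $|\theta|\le r$, we obtain
$$
|\tilde F_{\rm m}-F_{\rm m}|\le n^{-30}F_{\rm m}+e^{-n/2}p^{1/2}f_0\qquad\mbox{for }|T|\le6r .
$$
Both terms have bounded norm, by (\ref{B.10}) and $\int F_{\rm m}^2/F\le C\sum_bN(b)^2/F(b)\le Cn^{44}$.
By (\ref{B.10}), (\ref{B.3}) and Lemma \ref{lemB.1}(iii),
$$
\|F_{\rm m}I(|T|>6r)\|_*^2\le n^{50}(p'^2/p)\exp(-n^{1/2})\le C .
$$
Together with $\|f_*\|_*^2\le2$ and (\ref{B.5}), these estimates give $\|F-\Lambda\|_*^2\le C\kappa n^{1/2}$.

We also have $F/\Lambda\le Cn^{52}$.
Indeed, on a cell $b\subset Q_*$, (\ref{B.4}) gives $F\le Cn^{50}f_b\le Cn^{52}f_*$.
On any other cell, $F\le Cpf_0$ by (\ref{B.4}), while $\tilde F_{\rm t}\ge pf_0/8$ by (\ref{B.11}).
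For $x,y>0$,
$$
x\log(x/y)-x+y\le C\log(e+x/y)\,\frac{(x-y)^2}{x+y}.
$$
Since $\Lambda\ge f_*$, the density $q=\Lambda/\int\Lambda$ satisfies
$$
p\,\KL(\fb\|q)\le\int\Big(F\log\frac F\Lambda-F+\Lambda\Big)\le C\log n\,\|F-\Lambda\|_*^2\le C\kappa n^{1/2}\log n .
$$
This proves the second bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor3.1}]
Use the theorems with $n'$ in place of $n$ and $k=\lceil n'^{\,2/3}\rceil$, so that $\eps\to0$.
Under (a), Theorem \ref{thm3.1} shows that $H_{n'+3k}$ has no bounded subsequence, which gives (b).
Theorem \ref{thm3.2} shows that (b) implies (c) whenever $\lambda$ is bounded.
Since AIR is invariant, (c) implies $e^*_{n'+4k}\to0$, which gives (a).
\end{proof}

\end{document}
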